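\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\seed}{\mathsf{seed}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
\numberwithin{equation}{section}

\title{Approximating the modified logarithmic Sobolev constant\\ of a finite Markov chain in polynomial time}
\author{Claude}
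\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified logarithmic Sobolev constant of a Markov chain is the best exponential rate at which relative entropy decays along its semigroup. It is the value of a nonconvex optimization problem, and it is not comparable to the spectral gap, the mixing time or the logarithmic Sobolev constant. We show that for every finite irreducible chain, reversible or not, it can be approximated within a factor $2+\epsilon$ in randomized polynomial time, and within a factor $1+\epsilon$ in deterministic quasi-polynomial time. No assumption is made on the stationary distribution, the transition probabilities or the speed of mixing. The algorithm builds test distributions from sampled states, resolvents and convex programs, and its analysis interpolates between relative entropy with respect to equilibrium and with respect to a test distribution. The same guarantees follow for the entropy contraction gap of a discrete channel and for the logarithmic Sobolev constant.
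\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be an irreducible Markov kernel on a set $\cX$ of $n\ge2$ states. Write $\pi$ for its stationary distribution and $\pi_*=\min_x\pi(x)$. In continuous time, an initial law $\nu$ evolves as $\nu_t=\nu e^{t(K-\Id)}$. We measure its distance from equilibrium by the relative entropy $D(\nu_t\|\pi)$, where $D(\nu\|\gamma)=\sum_x\nu(x)\log(\nu(x)/\gamma(x))$.

\paragraph{The entropy constant}
Let $\cE(f,g)=\E_\pi[f\,(g-Kg)]$ be the Dirichlet form, and let $\Ent_\pi f=\E_\pi[f\log f]-\E_\pi f\log\E_\pi f$. The \emph{modified logarithmic Sobolev constant}, or \emph{entropy constant}, is the largest $\rho$ for which
\begin{equation}\label{eq:mlsi}
\cE(f,\log f)\ge\rho\Ent_\pi f\qquad\forall f:\cX\to(0,\infty).
\end{equation}
Equivalently, it is the largest $\rho$ such that $D(\nu_t\|\pi)\le e^{-\rho t}D(\nu\|\pi)$ for all $\nu$ and $t$ \cite{BT}. It is one of the main tools for proving sharp mixing time bounds and concentration inequalities on discrete spaces.

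\paragraph{Poincar\'e and logarithmic Sobolev inequalities}
The Poincar\'e constant $\lambda$ and the logarithmic Sobolev constant $\alpha$ are the best constants in $\cE(f,f)\ge\lambda\Var_\pi f$ and $\cE(f,f)\ge\alpha\Ent_\pi f^2$. They satisfy \cite{DSC,BT}
\begin{equation}\label{eq:classical}
\frac{2\lambda}{2+\log(1/\pi_*)}\le2\alpha\le\rho\le2\lambda .
\end{equation}
The constant $\lambda$ is an eigenvalue and is easy to compute. However, each of the ratios $\lambda/\rho$ and $\rho/\alpha$ can be of order $\log n$, as bounded-degree expanders and complete graphs show.

\paragraph{Strong data processing inequalities}
For a channel $W$ from $\cX$ to $\cY$ and a positive input law $\pi$, let $\delta^*(\pi,W)$ be the least $\delta$ such that $D(\nu W\|\pi W)\le\delta D(\nu\|\pi)$ for all $\nu$. The \emph{entropy contraction gap} $1-\delta^*$ is the discrete-time counterpart of $\rho$. Approximate tensorization and block factorization constants of entropy are gaps of this kind \cite{CCGP}. In applications to mixing the gap is usually small, so one needs it up to a relative error.

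\subsection{Contributions}

Saloff-Coste \cite[Section 2.2.2]{SC} asked whether $\alpha$ can be computed or estimated. Faust and Fawzi \cite{FF} took up this question for all three of $\alpha$, $\rho$ and $\delta^*$, using hierarchies of semidefinite programs. Their work left open whether any efficient method is guaranteed to come close to these constants. We give such a method.

Throughout, $K$ is given as a matrix of rational numbers in binary, and $L\ge n$ is the length of the input.

\begin{thm}[see also Theorem \ref{thm:witness}]\label{thm:main}
Fix $r\ge1$ and $\epsilon>0$. Given an irreducible Markov kernel on $n$ states, one can compute a number $\hat\rho$ with
\[
\rho\le\hat\rho\le\Bigl(1+\frac1r+\epsilon\Bigr)\rho
\]
in either of the following ways:
\begin{itemize}
\item[(i)] by a randomized algorithm in time $\poly(L)\exp(O((\log n)^r))$, where the first inequality always holds and the second holds with probability at least $2/3$;
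\item[(ii)] by a deterministic algorithm in time $\poly(L)\exp(O((\log n)^{r+1}))$.
\end{itemize}
\end{thm}

With $r=1$, part (i) is a polynomial-time $(2+\epsilon)$-approximation. With $r$ large, part (ii) is a deterministic quasi-polynomial time approximation scheme, so it gives guaranteed lower bounds on $\rho$ to any fixed relative accuracy.

Since reversibility is not required, the other two constants reduce to this one.

\begin{thm}\label{thm:others}
Theorem \ref{thm:main} also holds for the gap $1-\delta^*(\pi,W)$ of a rational pair $(\pi,W)$, and for the logarithmic Sobolev constant $\alpha$, with $\log L$ in place of $\log n$ in the running times.
\end{thm}

\subsection{Overview of approach}

Both sides of \eqref{eq:mlsi} are convex in $f$. If the entropy is replaced by its tangent at a test distribution $\gamma$, then checking the inequality becomes a convex problem. The task is to produce a short list of test distributions which exposes any constant $\beta$ that is substantially larger than $\rho$.

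Suppose that none of our test distributions exposes $\beta$, and let $\nu$ be a nearly extremal law. We follow the quantity
\[
D_s(\nu,\gamma)=(1-s)D(\nu\|\pi)+sD(\nu\|\gamma)
\]
and its rate of dissipation $I_s(\nu,\gamma)$ as $s$ increases from $0$ towards $1$. At each value of $s$ we split the current laws into mixtures and give each component its own test distribution. The splitting is chosen to make $D_s$ small, and we pay a price for using test distributions that the algorithm is unlikely to generate. A smoothing lemma shows that an optimal splitting essentially does not increase $I_s$. Increasing $s$ lowers $I_s$ at least $\beta$ times as fast as it lowers $D_s$. At the end $D_s$ is negligible while $I_s$ is still nonnegative, and this bounds $\beta$ in terms of $\rho$.

The process ends when $1-s$ is of order $1/\log n$, or earlier, so it needs only $O(\log\log n)$ geometric steps. The price grows by a constant factor at each step. The choice of this factor gives the tradeoff in Theorem \ref{thm:main}.

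\subsection{Related work}

The closest work is \cite{FF}. It proves that a sum-of-squares hierarchy converges to $\alpha$, without a rate, and it proposes a hierarchy for $\rho$ without a convergence theorem. A convergent hierarchy for $\delta^*$ appears in \cite{FF2}. Gautier, Hein and Tudisco \cite{GHT} derive lower bounds on $\alpha$ from a nonlinear power method, under a contraction hypothesis.

The polynomial-time guarantees that we know from the literature come from comparison inequalities, and lose unbounded factors. Besides \eqref{eq:classical}, the $L^2$ mixing time of a reversible chain determines $\alpha$ within a factor $O(\log\log(1/\pi_*))$ \cite{DSC}. Salez, Tikhomirov and Youssef \cite{STY} show that for reversible chains $\alpha$ determines $\rho$ within a further factor $O(\log(1/p))$, where $p$ is the least nonzero transition probability. They also show that $1/\rho$ can be much larger than the mixing time. Caputo, Chen, Gu and Polyanskiy \cite{CCGP} show that no two of $\alpha$, $\rho$, $\lambda$ and the half-step and full-step contraction gaps are comparable.

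Several ingredients of our proof have precedents. Guessing a few elements of an unknown optimal solution is the basis of the densest subgraph algorithm of \cite{BCCFV}. Conditioning on samples and tracking progress by entropy is the basis of correlation rounding \cite{BRS,RT}. Linearizing the denominator of a ratio of convex functions is the nonlinear inverse power method \cite{HB}. The differential inequality inside Lemma \ref{lem:smooth} is of the kind used in the relative entropy method \cite{Yau}. Lemma \ref{lem:flat} starts from the Euler--Lagrange equation for extremal functions, as in \cite{Rothaus,BT}.

\subsection{Organization}

Section \ref{sec:background} collects identities for entropy and entropy production. Section \ref{sec:approach} describes the algorithm and proves Theorem \ref{thm:main}. Section \ref{sec:beyond} proves Theorem \ref{thm:others}, and Section \ref{sec:discussion} lists open questions. Two technical proofs are in the appendices.

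\section{Background}\label{sec:background}

Let $\cP$ be the set of probability row vectors on $\cX$, and $\cP_+$ the set of strictly positive ones. We write $\nu(\varphi)=\sum_x\nu(x)\varphi(x)$ and $\osc\varphi=\max\varphi-\min\varphi$. Quotients and inequalities between vectors are taken coordinatewise.

\paragraph{Scalar relative entropy}
Put $\psi(a,b)=a\log(a/b)-a+b$, with $\psi(0,b)=b$, and $\psi(a,0)=\infty$ for $a>0$. This function is jointly convex, lower semicontinuous and homogeneous of degree one. It satisfies
\begin{gather}
(\sqrt a-\sqrt b)^2\le\psi(a,b)\le\frac{(a-b)^2}{b},\qquad
\psi(a,b)=\sup_{u>0}\,\{a\log u-b(u-1)\},\label{eq:psi}\\
\E_\pi\psi(f,c)=\Ent_\pi f+\psi(\E_\pi f,c)\qquad(c>0).\label{eq:pyth}
\end{gather}

\paragraph{Entropy production}
For $\nu\in\cP$ and $\gamma\in\cP_+$, define
\[
I(\nu\|\gamma)=\sum_{x,y}\gamma(x)K(x,y)\,\psi\bigl(h(x),h(y)\bigr),\qquad h=\nu/\gamma .
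\]
This is nonnegative and convex in $\nu$. By irreducibility, it is finite exactly when $\nu\in\cP_+$. In that case homogeneity gives
\begin{equation}\label{eq:backward}
I(\nu\|\gamma)=\sum_{x,y}\nu(y)\,\psi\bigl(R_\nu(y,x),R_\gamma(y,x)\bigr),\qquad
R_\gamma(y,x):=\frac{\gamma(x)K(x,y)}{\gamma(y)} .
\end{equation}
We abbreviate $D(\nu)=D(\nu\|\pi)$ and $I(\nu)=I(\nu\|\pi)$. If $f=\nu/\pi$ then $I(\nu)=\cE(f,\log f)$, so
\[
\rho=\inf_{\nu\ne\pi}I(\nu)/D(\nu).
\]

\paragraph{Tangents and interpolation}
For $\gamma\in\cP_+$ put
\[
g_\gamma=\log(\gamma/\pi),\qquad \ell_\gamma=g_\gamma-Kg_\gamma+1-\frac{\gamma K}{\gamma}.
\]
Expanding the definition of $D$ and formula \eqref{eq:backward} gives
\begin{equation}\label{eq:bregman}
D(\nu\|\gamma)=D(\nu)-\nu(g_\gamma),\qquad I(\nu\|\gamma)=I(\nu)-\nu(\ell_\gamma).
\end{equation}
The left sides are nonnegative and vanish at $\nu=\gamma$. Hence $g_\gamma$ and $\ell_\gamma$ are the gradients of $D$ and $I$ at $\gamma$, along the simplex. For $s\in[0,1]$ we define the nonnegative quantities
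\begin{equation}\label{eq:interp}
\begin{aligned}
D_s(\nu,\gamma)&=(1-s)D(\nu)+sD(\nu\|\gamma)=D(\nu)-s\,\nu(g_\gamma),\\
I_s(\nu,\gamma)&=(1-s)I(\nu)+sI(\nu\|\gamma)=I(\nu)-s\,\nu(\ell_\gamma).
\end{aligned}
\end{equation}

\section{Our approach}\label{sec:approach}

Fix a trial constant $\beta>0$, a small parameter $\eta\in(0,1/4)$ and a numerical tolerance $\xi\in(0,1/4)$. Put $\tau=\eta/\beta$. For $\gamma\in\cP_+$, consider the convex program
\begin{equation}\label{eq:test}
\Lambda(\gamma)=\min_{\sigma\in\cP}\ \bigl\{I(\sigma)/\beta-\sigma(g_\gamma)\bigr\}.
\end{equation}
Since $\sigma(g_\gamma)\le D(\sigma)$, the inequality $\Lambda(\gamma)<0$ proves that $\rho<\beta$. We call $\gamma$ a \emph{witness} if $\Lambda(\gamma)<-\xi$.

A minimizer $\sigma$ in \eqref{eq:test} is strictly positive. The first-order condition says that $\ell_\sigma/\beta-g_\gamma$ is constant, and averaging under $\sigma$ identifies the constant:
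\begin{equation}\label{eq:kkt}
\ell_\sigma/\beta=g_\gamma+\Lambda(\gamma).
\end{equation}

For $\omega\in\cP_+$, let $A_\omega$ be the Markov generator that jumps from $y$ to $x\ne y$ at rate $K(y,x)+R_\omega(y,x)$. It is irreducible and reversible with respect to $\omega$. Its resolvent
\[
G_\omega=(\Id-\tau A_\omega)^{-1}
\]
is therefore a stochastic matrix with positive entries, and $\omega G_\omega=\omega$.

The algorithm uses approximate versions of the minimizer in \eqref{eq:test} and of the resolvent. Fix any maps $\sM:\cP_+\to\cP_+$ and $\sS:\cP_+\times\cP_+\to\cP_+$ such that
\begin{gather}
\ell_{\sM(\gamma)}/\beta\ge g_\gamma+\Lambda(\gamma)-\xi,\label{eq:M}\\
g_{\sS(\gamma,\omega)}\ge g_{\gamma G_\omega}-\xi,\qquad
\ell_{\sS(\gamma,\omega)}\ge\ell_{\gamma G_\omega}-\xi\beta.\label{eq:S}
\end{gather}

A \emph{program} is a finite expression built from the five constructors below. Its \emph{size} is the number of constructors in it. Each program $p$ defines a map $\gamma\mapsto p(\gamma)$ on $\cP_+$, and has a probability $P_\gamma(p)$ that depends on the input $\gamma$.
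\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{program}&\text{output on input }\gamma&\text{probability under }P_\gamma\\\hline
\id&\gamma&\frac15\\
\seed_x\quad(x\in\cX)&(1-\xi)\delta_x+\xi\pi&\frac1{10}\bigl(\gamma(x)+\frac1n\bigr)\\
\sS_0p&\sS(p(\gamma),\gamma)&\frac15P_\gamma(p)\\
\sS_1p&\sS(p(\gamma),\sM(\gamma))&\frac15P_\gamma(p)\\
(p;p')&p'(p(\gamma))&\frac15P_\gamma(p)P_{p(\gamma)}(p')
\end{array}
\]
Thus each constructor is chosen with probability $1/5$, and the seeds are drawn during evaluation. The shape of the expression is a Galton--Watson tree with at most two children per vertex and mean offspring $4/5$. So $P_\gamma$ is a probability distribution. If the size exceeds $m$, then the first $m$ vertices explored have at least $m$ children in total, and Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
P_\gamma(\text{size}>m)\le e^{-m/50}.
\end{equation}

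The algorithm draws programs $p$ from $P_\pi$ and tests whether $p(\pi)$ is a witness. Its guarantee is the following statement.

\begin{thm}\label{thm:witness}
For every $r\ge1$ and $\epsilon>0$ there are $\eta\in(0,1/4)$ and $C<\infty$ with the following property. If
\[
2\lambda>(1+\epsilon)\rho,\qquad \beta\ge\Bigl(1+\frac1r+\epsilon\Bigr)\rho,\qquad \xi\le\frac1{Cn},
\]
then
\[
P_\pi\{p:\ p(\pi)\text{ is a witness}\}\ge\exp\bigl(-C(\log n)^r\bigr).
\]
\end{thm}

The proof needs two things: a nearly extremal law from which to start, and a way to split it without increasing entropy production. We supply them in the next two subsections.

\subsection{Choice of a nearly extremal law}

An exact extremizer may have very small entropy, or most of its entropy may come from a rare event. Both situations can be avoided unless the spectral gap already approximates $\rho$.

\begin{lemma}\label{lem:flat}
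For every $\eta\in(0,1/4)$ there is $c_0\in(0,1)$, depending only on $\eta$, such that the following holds. If $2\lambda>e^{6\eta}\rho$, then some $\nu\in\cP_+$ satisfies
\[
k:=D(\nu)\ge c_0,\qquad I(\nu)\le\frac{\rho k}{1-\eta},\qquad
\log\E_\pi[(\nu/\pi)^2]\le2^{1/\eta}k .
\]
\end{lemma}
\begin{proof}
One takes a suitable power of an extremal density. See Appendix \ref{app:flat}.
\end{proof}

\subsection{Splitting without increasing entropy production}

The components of a mixture can have much larger entropy production than the mixture itself. The next lemma controls this increase by a single resolvent step. The components are smoothed with $G_\nu$, which the algorithm does not know. The test distributions are smoothed with $G_\omega$, which it does know.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\nu,\omega\in\cP_+$ and $s\in[0,1]$. Take finitely many $q_i\ge0$, $\nu_i\in\cP$ and $\gamma_i\in\cP_+$ with $\sum_iq_i\nu_i\le\nu$. Put $\nu_i'=\nu_iG_\nu$ and $\gamma_i'=\sS(\gamma_i,\omega)$. Then $\sum_iq_i\nu_i'\le\nu$, and
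\[
\sum_iq_i\bigl[D_s(\nu_i',\gamma_i')+\tau I_s(\nu_i',\gamma_i')\bigr]
\le\sum_iq_iD_s(\nu_i,\gamma_i)+\tau I_s(\nu,\omega)+2\xi .
\]
\end{lemma}
\begin{proof}
The first claim holds because $G_\nu$ is nonnegative and fixes $\nu$.

Fix $i$, and write $\sigma=\nu_iG_\nu$, $\gamma=\gamma_iG_\omega$, $h=\sigma/\gamma$ and $u_{yx}=h(x)/h(y)$. The derivative of $D(\cdot\|\cdot)$ at $(\sigma,\gamma)$ in the direction $(\sigma A_\nu,\gamma A_\omega)$ is
\begin{align*}
\dot D&=\sigma(A_\nu\log h)-\gamma(A_\omega h)\\
&=\sum_{x,y}\sigma(y)K(y,x)\bigl[\log u_{yx}-u_{yx}+1\bigr]
+\sum_{x,y}\sigma(y)\bigl[R_\nu(y,x)\log u_{yx}-R_\omega(y,x)(u_{yx}-1)\bigr].
\end{align*}
The first sum equals $-I(\sigma\|\gamma)$. By \eqref{eq:psi}, the second is at most $\sigma(\Psi)$, where
\[
\Psi(y)=\sum_x\psi\bigl(R_\nu(y,x),R_\omega(y,x)\bigr)\ge0 .
\]
Now $(\nu_i,\gamma_i)=(\sigma,\gamma)-\tau(\sigma A_\nu,\gamma A_\omega)$. Joint convexity of relative entropy gives $D(\nu_i\|\gamma_i)\ge D(\sigma\|\gamma)-\tau\dot D$, and hence
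\[
D(\nu_i'\|\gamma_iG_\omega)+\tau I(\nu_i'\|\gamma_iG_\omega)\le D(\nu_i\|\gamma_i)+\tau\nu_i'(\Psi).
\]
The function $\Psi$ does not depend on $i$, and $\sum_iq_i\nu_i'(\Psi)\le\nu(\Psi)=I(\nu\|\omega)$ by \eqref{eq:backward}. Therefore
\begin{equation}\label{eq:smooth1}
\sum_iq_i\bigl[D(\nu_i'\|\gamma_iG_\omega)+\tau I(\nu_i'\|\gamma_iG_\omega)\bigr]
\le\sum_iq_iD(\nu_i\|\gamma_i)+\tau I(\nu\|\omega).
\end{equation}

Inequality \eqref{eq:smooth1} also holds with $\omega$ and all the $\gamma_i$ replaced by $\pi$. The $\nu_i'$ are then unchanged, and $\pi G_\pi=\pi$. Add $1-s$ times that inequality to $s$ times \eqref{eq:smooth1}. Finally, by \eqref{eq:interp} and \eqref{eq:S}, replacing $\gamma_iG_\omega$ by $\gamma_i'$ adds at most $\xi+\tau\xi\beta\le2\xi$.
\end{proof}

Fix a number $H>0$, to be chosen later. A \emph{splitting} $q$ of a pair $(\nu,\gamma)\in\cP_+\times\cP_+$ consists of finitely many programs $p$, weights $q_p>0$ and laws $\nu_p\in\cP$ such that $\sum_pq_p\nu_p\le\nu$. Its \emph{children} are the pairs $(\nu_p,p(\gamma))$. The remaining mass $1-\sum_pq_p$ is \emph{discarded}. We write
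\[
D_s[q]=\sum_pq_pD_s(\nu_p,p(\gamma)),\qquad I_s[q]=\sum_pq_pI_s(\nu_p,p(\gamma)),
\]
and define the \emph{cost} of $q$ as
\[
N[q]=\sum_pq_p\log\frac{q_p}{P_\gamma(p)}+(H+1)\Bigl(1-\sum_pq_p\Bigr).
\]
Since $a\log(a/b)\ge a-b$, we have
\begin{equation}\label{eq:costpos}
N[q]\ge H\Bigl(1-\sum_pq_p\Bigr)\ge0 .
\end{equation}
The cost obeys three rules.
\begin{enumerate}
\item[(a)] \emph{Smoothing.} For fixed $j\in\{0,1\}$, replacing every $p$ by $\sS_jp$ adds at most $\log5<2$ to the cost.

\item[(b)] \emph{Composition.} Suppose each child has a splitting $q^p$. Give the program $(p;p')$ the weight $q_pq^p_{p'}$ and the law attached to $p'$ in $q^p$. This is a splitting of $(\nu,\gamma)$ of cost at most
\[
N[q]+\sum_pq_pN[q^p]+3 .
\]
Indeed, let $m_p=\sum_{p'}q^p_{p'}$. The excess over $N[q]+\sum_pq_pN[q^p]$ is
\[
\sum_pq_pm_p\log5+\sum_p(1-m_p)\,q_p\log\frac{P_\gamma(p)}{q_p}\le\log5+\sum_pP_\gamma(p)<3 .
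\]

\item[(c)] \emph{Deletion.} If $P_\gamma(\cB)\le e^{-H}$, then discarding all the programs in $\cB$ adds at most $1$ to the cost. Indeed, if they have total weight $z$, the log-sum inequality gives $\sum_{p\in\cB}q_p\log(q_p/P_\gamma(p))\ge z\log z+Hz$. So the cost increases by at most $z-z\log z\le1$.
\end{enumerate}

\begin{prop}\label{prop:round}
Let $\nu,\gamma\in\cP_+$, $\omega\in\{\gamma,\sM(\gamma)\}$, $s\in[0,1]$ and $\theta>0$. Let $\cB$ be a set of programs with $P_\gamma(\cB)\le e^{-H}$. There is a splitting $q$ of $(\nu,\gamma)$, using no program from $\cB$ and with all $\nu_p\in\cP_+$, such that for every splitting $q^\sharp$ of $(\nu,\gamma)$,
\[
D_s[q]+\theta N[q]\le D_s[q^\sharp]+\theta N[q^\sharp]+\tau\bigl(I_s(\nu,\omega)-I_s[q]\bigr)+4\theta+2\xi .
\]
\end{prop}
\begin{proof}
Let $F[q]=D_s[q]+\tau I_s[q]+\theta N[q]$, which is nonnegative. Apply Lemma \ref{lem:smooth} to the children of $q^\sharp$. The smoothed test distributions are the outputs of the programs $\sS_jp$, where $j=0$ if $\omega=\gamma$ and $j=1$ otherwise. By rule (a),
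\[
\inf F\le D_s[q^\sharp]+\theta N[q^\sharp]+\tau I_s(\nu,\omega)+2\theta+2\xi .
\]
Choose a splitting within $\theta$ of the infimum, and obtain $q$ from it by discarding the programs in $\cB$. Since $D_s$ and $I_s$ are nonnegative, rule (c) gives $F[q]\le\inf F+2\theta$. The laws $\nu_p$ are positive because $I_s[q]$ is finite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:witness}}

\paragraph{Parameters}
For $r'>0$, the ratio $(b^{r'+1}-1)/(b^{r'}-1)$ tends to $1+1/r'$ as $b\downarrow1$. We can therefore fix $r'\in(0,r)$ and $b>1$ such that, with $B=b^{r'}$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{Bb-1}{B-1}\le1+\frac1r+\frac\epsilon2 .
\end{equation}
In this proof, constants implied by $O(\cdot)$ depend only on $b$ and $B$. We take $\eta$ sufficiently small in terms of $r$ and $\epsilon$, and in particular so that $e^{6\eta}\le1+\epsilon$. The constants $C,C_0,C_1,\dots$ may also depend on $\eta$.

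Let $\nu^0$ be the law given by Lemma \ref{lem:flat}. Put $f=\nu^0/\pi$, $k=D(\nu^0)\ge c_0$ and $\kappa=\min\{k,\log n\}$. Let $T$ be the least integer such that
\begin{equation}\label{eq:T}
b^{-T}(k+\log n)\le\eta k .
\end{equation}
For $t\ge0$ define
\[
s_t=1-b^{-t},\qquad d_t=s_{t+1}-s_t,\qquad \theta_t=B^{t-T}\frac{\eta^2k}{1+\kappa}.
\]
Thus $d_t=b\,d_{t+1}$ and $\theta_{t+1}=B\theta_t$. Finally, put
\[
C_0=2^{1/\eta}+\frac1{c_0}\log\frac1{\eta c_0},\qquad H=\frac{C_0k}{\theta_0}=C_0\eta^{-2}(1+\kappa)\,b^{Tr'} .
\]

We have $b^T\le2b\log n/(\eta\kappa)$ and $\kappa\ge\min\{c_0,\log2\}$. Also $T\le C_1b^{T(r-r')}$. Since $r\ge1$, it follows that
\begin{equation}\label{eq:TH}
T\le TH\le C_2\,\kappa\,b^{Tr}\le C_3\,\kappa^{1-r}(\log n)^r\le C_4(\log n)^r .
\end{equation}
In particular, if $C$ is large enough then $T\xi\le\eta^2c_0$, and so
\begin{equation}\label{eq:smallsum}
\sum_{t=1}^T(\theta_t+\xi)=O(\eta^2k).
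\end{equation}

\paragraph{Quiet distributions}
Consider the Markov chain on $\cP_+$ that moves from $\gamma$ to $p(\gamma)$, with $p\sim P_\gamma$. For $0\le t\le T$, let $v_t(\gamma)$ be the probability that this chain, started at $\gamma$, is at a witness at one of the times $0,\dots,T-t$. Call $\gamma$ \emph{$t$-quiet} if $v_t(\gamma)<e^{-(T-t)H}$.

A $t$-quiet distribution is not a witness. Moreover $v_{t-1}(\gamma)\ge\sum_pP_\gamma(p)v_t(p(\gamma))$, so Markov's inequality gives
\begin{equation}\label{eq:quiet}
\gamma\text{ is $(t-1)$-quiet}\quad\Longrightarrow\quad
P_\gamma\{p:\ p(\gamma)\text{ is not $t$-quiet}\}\le e^{-H}.
\end{equation}

It suffices to show that $\pi$ is not $0$-quiet. In that case there is a time $t\le T$ at which the chain started at $\pi$ is at a witness with probability at least $e^{-TH}/(T+1)$. The program $(\cdots((\id;p_1);p_2)\cdots;p_t)$ has $5^{-t-1}$ times the probability of the sequence of moves $p_1,\dots,p_t$. The theorem then follows from \eqref{eq:TH}.

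From now on we assume that $\pi$ is $0$-quiet, and derive a contradiction.

\paragraph{Successive splittings}
We construct generations $0,\dots,T$. Generation $t$ is a finite weighted family of pairs $(\nu,\gamma)\in\cP_+\times\cP_+$ in which every $\gamma$ is $t$-quiet, and the weighted sum of the laws $\nu$ is at most $\nu^0$. Generation $0$ is the single pair $(\nu^0,\pi)$, with weight $1$.

For each pair $(\nu,\gamma)$ in generation $t-1$, choose $\omega\in\{\gamma,\sM(\gamma)\}$ to maximize $\nu(\ell_\omega)$. Apply Proposition \ref{prop:round} with $s=s_t$, $\theta=\theta_t$, and with $\cB$ the set of programs in \eqref{eq:quiet}. Generation $t$ consists of all the resulting children, with weights multiplied by those of their parents.

Let $\mathbf D_t$, $\mathbf I_t$ and $a_t$ be the weighted sums over generation $t$ of
\[
D_{s_t}(\nu,\gamma),\qquad I_{s_t}(\nu,\gamma),\qquad \nu(g_\gamma),
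\]
respectively. Let $\mathbf N_t$ be the weighted sum of the costs of the splittings that produced generation $t$. Then $\mathbf D_0=k$, $\mathbf I_0=I(\nu^0)$ and $a_0=0$.

For a pair in generation $t-1$, the distribution $\gamma$ is not a witness. So \eqref{eq:M} and the choice of $\omega$ give both $\nu(\ell_\omega)\ge\nu(\ell_\gamma)$ and $\nu(\ell_\omega)\ge\beta(\nu(g_\gamma)-2\xi)$. Since $s_t=s_{t-1}+d_{t-1}$, we obtain
\[
I_{s_t}(\nu,\omega)\le I_{s_{t-1}}(\nu,\gamma)-\beta d_{t-1}\bigl(\nu(g_\gamma)-2\xi\bigr).
\]

Now take any competing splittings of the pairs in generation $t-1$. Let $\mathbf D^\sharp$ and $\mathbf N^\sharp$ be the weighted sums of their values $D_{s_t}[q^\sharp]$ and $N[q^\sharp]$. Summing Proposition \ref{prop:round} and using $\tau\beta=\eta$ gives, for $1\le t\le T$,
\begin{equation}\label{eq:master}
\mathbf D_t+\theta_t\mathbf N_t\le\mathbf D^\sharp+\theta_t\mathbf N^\sharp+e_t,\qquad
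e_t:=\tau(\mathbf I_{t-1}-\mathbf I_t)-\eta d_{t-1}a_{t-1}+4\theta_t+4\xi .
\end{equation}
Taking the competitors to be the chosen splittings shows that $e_t\ge0$. Put
\[
\bar e=\sum_{t=1}^Te_t,\qquad \bar a=\sum_{t=0}^{T-1}d_ta_t .
\]
The sum defining $\bar e$ telescopes. Using $\mathbf I_T\ge0$ and \eqref{eq:smallsum}, and dividing by $\eta$, we get
\begin{equation}\label{eq:energy}
\bar a+\frac{\bar e}{\eta}\le\frac{I(\nu^0)}\beta+O(\eta k).
\end{equation}
It remains to bound $k$ in terms of $\bar a$ and $\bar e$. We do this with three choices of competitors.

\paragraph{Splitting one step early}
In \eqref{eq:master}, use the composition of the splittings that produced generations $t$ and $t+1$. By \eqref{eq:interp} it has $\mathbf D^\sharp=\mathbf D_{t+1}+d_ta_{t+1}$. By rule (b) it has $\mathbf N^\sharp\le\mathbf N_t+\mathbf N_{t+1}+3$. Hence, for $1\le t<T$,
\begin{equation}\label{eq:early}
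\mathbf D_t\le\mathbf D_{t+1}+d_ta_{t+1}+\theta_t\mathbf N_{t+1}+3\theta_t+e_t .
\end{equation}

This also holds for $t=0$, with $e_0:=\eta k$. To see it, let $\varphi=\min\{\log f,C_0k\}$. Lemma \ref{lem:flat} and the choice of $C_0$ give
\[
k-\nu^0(\varphi)=\nu^0\bigl((\log f-C_0k)_+\bigr)\le e^{-C_0k}\,\E_\pi f^2\le\eta c_0\le\eta k .
\]
Since $\E_\pi e^\varphi\le1$, every $\sigma\in\cP$ satisfies $\sigma(\varphi)\le D(\sigma)$. Let $q$ be the splitting that produced generation $1$. Then \eqref{eq:costpos} and $\theta_0H=C_0k$ give
\[
k-\eta k\le\nu^0(\varphi)\le\sum_pq_pD(\nu_p)+C_0k\Bigl(1-\sum_pq_p\Bigr)\le\mathbf D_1+d_0a_1+\theta_0\mathbf N_1 .
\]

\paragraph{Not splitting}
In \eqref{eq:master} at step $t+1$, keep every pair of generation $t$ unchanged, using the program $\id$. This costs $\log5$ per unit of weight. Hence, for $0\le t<T$,
\begin{equation}\label{eq:stay}
\mathbf D_{t+1}+\theta_{t+1}\mathbf N_{t+1}\le\mathbf D_t-d_ta_t+2\theta_{t+1}+e_{t+1}.
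\end{equation}
Add $B$ times \eqref{eq:early} to \eqref{eq:stay}. The terms in $\mathbf N_{t+1}$ cancel, leaving
\[
(B-1)(\mathbf D_t-\mathbf D_{t+1})\le Bb\,d_{t+1}a_{t+1}-d_ta_t+Be_t+e_{t+1}+5\theta_{t+1}.
\]
We sum over $0\le t<T$. For the boundary term, note that $g_\gamma\le\log(1/\pi)$ and $\nu^0(\log(1/\pi))\le k+\log n$. So $d_Ta_T\le\eta k$ by \eqref{eq:T}. Since $a_0=0$, we obtain
\begin{equation}\label{eq:drop}
k-\mathbf D_T\le\Gamma\bar a+O(\bar e)+O(\eta k).
\end{equation}

\paragraph{Splitting into points}
Split each pair $(\nu,\gamma)$ of generation $T$ by giving $\seed_x$ the weight $\nu(x)$ and the law $\delta_x$. This splitting has cost at most $\min\{D(\nu\|\gamma),\log n\}+\log10$. Also $D(\nu\|\gamma)\le2D_{s_T}(\nu,\gamma)$, because $s_T\ge1/2$. For the child indexed by $x$, the value of $D_{s_T}$ is at most $b^{-T}\log(1/\pi(x))+2\xi$.

Compose these splittings with the ones that produced generation $T$. Then \eqref{eq:master} and \eqref{eq:T} give
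\[
\mathbf D_T\le\eta k+2\xi+\theta_T\bigl(\min\{2\mathbf D_T,\log n\}+6\bigr)+e_T .
\]
If $\kappa=k$, then $2\theta_T\le2\eta^2\le1/2$. If $\kappa=\log n$, then $\theta_T\log n\le\eta^2k$. In both cases,
\begin{equation}\label{eq:terminal}
\mathbf D_T\le2\bar e+O(\eta k).
\end{equation}

\paragraph{Conclusion}
Combining \eqref{eq:energy}, \eqref{eq:drop} and \eqref{eq:terminal} gives
\[
k\le\Gamma\frac{I(\nu^0)}\beta-\Bigl(\frac\Gamma\eta-O(1)\Bigr)\bar e+O(\eta k).
\]
For small $\eta$ the term in $\bar e$ is nonpositive. Lemma \ref{lem:flat}, inequality \eqref{eq:Gamma} and the hypothesis on $\beta$ then give
\[
1\le\frac1{1-\eta}\cdot\frac{1+1/r+\epsilon/2}{1+1/r+\epsilon}+O(\eta).
\]
This is false when $\eta$ is small enough in terms of $r$ and $\epsilon$. \qed

\begin{remark}
The splittings are used only in the analysis. The algorithm does not need to know $\nu^0$, $k$, $s_t$ or $\theta_t$.
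\end{remark}

\subsection{Rational arithmetic and proof of Theorem \ref{thm:main}}

Take $\eta$ rational, $C$ an integer and $\xi=1/(Cn)$. Starting from $\pi$, the maps $\sM$ and $\sS$ are then needed only on rational inputs.

\begin{prop}\label{prop:bits}
Let $\beta\in(0,5]$ be rational, of bit length $\poly(L)$. There are maps $\sM$ and $\sS$ satisfying \eqref{eq:M} and \eqref{eq:S} with the following property. For every program $p$ of size at most $m$, the vector $p(\pi)$ and all intermediate vectors are rational. They can be computed, together with an estimate of $\Lambda(p(\pi))$ within $\xi/3$, in deterministic time $\poly(4^mL)$.
\end{prop}
\begin{proof}
See Appendix \ref{app:bits}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\epsilon\le1/4$ is rational. Compute a rational $\beta_0\in[2\lambda,2\lambda(1+\epsilon)]$. This takes polynomial time, since $\lambda$ is an eigenvalue of a rational matrix and $2^{-\poly(L)}\le\lambda\le2$. Consider the trial constants $\beta_j=\beta_0(1+\epsilon)^{-j}$, down to the lower bound on $\rho$ in \eqref{eq:classical}. There are $\poly(L)$ of them.

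Let $m=\lceil50C(\log n)^r\rceil+50$. For each trial constant, draw $\lceil4\exp(C(\log n)^r)\rceil$ programs from $P_\pi$, abandoning any whose size exceeds $m$. The random choices have rational probabilities and can be simulated by fair bits with negligible error. \emph{Reject} the trial constant if some estimate of $\Lambda(p(\pi))$ is below $-\xi/2$. Output the least rejected constant, or $\beta_0$ if none is rejected.

Every rejected constant exceeds $\rho$, and $\beta_0\ge\rho$. So $\hat\rho\ge\rho$ always.

Put $\Gamma_1=1+1/r+\epsilon$. If $\beta_0\le(1+\epsilon)^2\Gamma_1\rho$, then $\hat\rho$ obeys the same bound. Otherwise $2\lambda>(1+\epsilon)\rho$, and some $\beta_j$ lies in $[\Gamma_1\rho,(1+\epsilon)\Gamma_1\rho]$. For this constant, Theorem \ref{thm:witness} and \eqref{eq:tail} show that each draw produces a witness, from a program of size at most $m$, with probability at least $\frac12\exp(-C(\log n)^r)$. So $\beta_j$ is rejected with probability at least $2/3$. Rescaling $\epsilon$ and applying Proposition \ref{prop:bits} proves (i).

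For (ii), evaluate all programs of size at most $m$ instead of sampling. Written in prefix notation they are words over $n+4$ symbols, so there are at most $(n+5)^m=\exp(O((\log n)^{r+1}))$ of them.
\end{proof}

\section{Beyond modified logarithmic Sobolev inequalities}\label{sec:beyond}

We prove Theorem \ref{thm:others} by two reductions. For fixed $\epsilon\in(0,1)$, each takes polynomial time and preserves the constant up to a known scaling and a factor $1+O(\epsilon)$.

\subsection{The entropy contraction gap}

Let $\Delta=1-\delta^*(\pi,W)$ and $w_{xy}=\pi(x)W(x,y)$, and delete the outputs that have probability zero. For $f:\cX\to(0,\infty)$ put
\[
J(f)=\sum_{y\in\cY}\min_{c>0}\sum_{x\in\cX}w_{xy}\,\psi(f(x),c).
\]
This function is convex and homogeneous. By \eqref{eq:pyth}, $J(\nu/\pi)=D(\nu\|\pi)-D(\nu W\|\pi W)$, so $\Delta=\inf_fJ(f)/\Ent_\pi f$. If the bipartite graph $\{(x,y):w_{xy}>0\}$ is disconnected, then $\Delta=0$. We assume that it is connected.

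We build a weighted directed graph on a set $V\supset\cX\sqcup\cY$. For each pair with $w_{xy}>0$, add an arc from $x$ to $y$, and a directed path of $N$ arcs from $y$ back to $x$ through new vertices. Give all these arcs the weight $w_{xy}$. Every vertex then has equal incoming and outgoing weight. Put $m=\pi$ on $\cX$ and $m=\mu$ elsewhere, where $\mu\le1/16$. For positive $f$ on $V$ define
\[
\tilde I(f)=\sum_{(u,v)}w_{uv}\,\psi(f(u),f(v)),\qquad
\Ent_mf=\min_{c>0}\sum_um(u)\,\psi(f(u),c),\qquad
\tilde\rho=\inf_f\frac{\tilde I(f)}{\Ent_mf}.
\]
The Markov kernel on $V$ with off-diagonal entries $\mu w_{uv}/m(u)$ is irreducible. Its stationary law is proportional to $m$, and its entropy constant is $\mu\tilde\rho$. It is therefore enough to prove the following.

\begin{prop}\label{prop:channel}
There are $N$ and $\mu$, with $N$ and $\log(1/\mu)$ polynomial in $L$, such that
\[
\Delta/(1+\epsilon)\le\tilde\rho\le(1+\epsilon)^2\Delta .
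\]
\end{prop}
\begin{proof}
\emph{Upper bound.} For $h\ge-1$ we have $\psi(1+h,1)=h^2\int_0^1\frac{1-t}{1+th}\,dt$. The integral decreases in $h$, and is continuous and positive on $[-1,0]$. So there is $\zeta\in(0,1)$, depending only on $\epsilon$, such that
\[
\psi(1+(1-\zeta)h,1)\ge\psi(1+h,1)/(1+\epsilon)\qquad\forall h\ge-1 .
\]
Given a positive density $f_0$ on $\cX$, put $f=(1-\zeta)f_0+\zeta$. Then $\zeta\le f\le1/\pi_*$, $J(f)\le J(f_0)$ and $\Ent_\pi f\ge\Ent_\pi f_0/(1+\epsilon)$.

Extend $f$ to $\cY$ by the minimizers in $J(f)$, and along each path by a geometric progression. The arcs from $\cX$ to $\cY$ contribute $J(f)$ to $\tilde I(f)$. Since $\psi(a,c)\le(a-c)\log(a/c)$, a path from the value $c=f(y)$ to the value $a=f(x)$ contributes at most
\[
\frac{w_{xy}}N(a-c)\log\frac ac\le\frac{w_{xy}}N\Bigl(2+\log\frac1{\zeta\pi_*}\Bigr)\psi(a,c).
\]
Here we used $z(e^z-1)\le(2+z_+)(e^z-1-z)$ with $z=\log(c/a)$. For $z\ge0$ this inequality is $e^z\ge1+z+z^2/2$, and for $z\le0$ it is $(2-z)e^z\ge2+z$.

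With $N=\lceil(2+\log(1/(\zeta\pi_*)))/\epsilon\rceil$ we get $\tilde I(f)\le(1+\epsilon)J(f)$. Also $\Ent_mf\ge\Ent_\pi f$. Taking the infimum over $f_0$ proves the upper bound.

\emph{Lower bound.} For positive $f$ on $V$, put $F=\max_Vf$, $o=\osc_V\sqrt f$, $\bar f=\E_\pi f$ and $c=\max\{\bar f,\sqrt\mu F\}$. Since $c$ lies between the extreme values of $f$, \eqref{eq:psi} gives
\[
\mu\,\psi(f(u),c)\le4\mu Fo^2/c\le4\sqrt\mu\,o^2\qquad\forall u\in V.
\]
If $c>\bar f$, then $\bar f\le F/4$, so $o^2\ge F/4$ and $\psi(\bar f,c)\le c\le4\sqrt\mu\,o^2$. In all cases \eqref{eq:pyth} now gives
\[
\Ent_mf\le\Ent_\pi f+4\sqrt\mu\,|V|\,o^2 .
\]
Let $w_*$ be the least arc weight. By \eqref{eq:psi} and the Cauchy--Schwarz inequality along a path, $o^2\le|V|\tilde I(f)/w_*$. Choose $\sqrt\mu=\epsilon w_*/(4|V|^2)$. Since $\Delta\le1$ and $\Delta\Ent_\pi f\le J(f)\le\tilde I(f)$, we conclude that $\Delta\Ent_mf\le(1+\epsilon)\tilde I(f)$.
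\end{proof}

\subsection{The logarithmic Sobolev constant}

We reduce $\alpha$ to a contraction gap. Let $\Ent_p(a,b)$ be the entropy of a function that equals $a$ with probability $p$ and $b$ with probability $1-p$. For an absolute constant $c_1>0$,
\begin{equation}\label{eq:hellinger}
(\sqrt a-\sqrt b)^2=c_1\int_0^1\Ent_p(a,b)\,\frac{dp}{(p(1-p))^{3/2}}\qquad(a,b\ge0).
\end{equation}
Indeed, both sides vanish to first order at $a=b$. We have
\[
\partial_a^2\Ent_p(a,b)=\frac{p(1-p)\,b}{a\,(pa+(1-p)b)},\qquad
\int_0^1\frac{dp}{\sqrt{p(1-p)}\,(pa+(1-p)b)}=\frac{\mathrm{const}}{\sqrt{ab}} .
\]
So the second derivative in $a$ of each side is a constant multiple of $\sqrt b\,a^{-3/2}$. The case $ab=0$ follows by monotone convergence.

The ratio $\Ent_p(a,b)/(\sqrt a-\sqrt b)^2$ is homogeneous of degree zero. It extends to a jointly continuous function of $p\in(0,1)$ and of $(a,b)$ in the compact segment $a+b=1$. By Dini's theorem we can truncate the integral in \eqref{eq:hellinger} with uniformly small relative error, and then replace it by a Riemann sum. This gives finitely many rational $p_i\in(0,1)$ and $w_i>0$, depending only on $\epsilon$, such that $\sum_iw_i\Ent_{p_i}(a,b)$ is within a factor $1+\epsilon$ of $(\sqrt a-\sqrt b)^2$ for all $a,b\ge0$.

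Let $w=\sum_iw_i$ and $c_{xy}=\pi(x)K(x,y)/2$. Define a channel with an output $(x,y,i)$ for each $x\ne y$ and each $i$. This output has joint probability $c_{xy}w_ip_i/w$ with the input $x$, and $c_{xy}w_i(1-p_i)/w$ with the input $y$. These probabilities use at most $\pi(x)$ of the mass at $x$. The rest is sent to an output that reveals $x$. For this channel,
\[
wJ(f)=\sum_{x,y}c_{xy}\sum_iw_i\Ent_{p_i}(f(x),f(y)),
\]
which is within a factor $1+\epsilon$ of $\cE(\sqrt f,\sqrt f)$. Hence $w\Delta$ is within a factor $1+\epsilon$ of $\alpha$. Together with Proposition \ref{prop:channel} and Theorem \ref{thm:main}, this proves Theorem \ref{thm:others}.

\section{Discussion}\label{sec:discussion}

The entropy constant, the entropy contraction gap and the logarithmic Sobolev constant can all be approximated within a universal factor in randomized polynomial time. They can also be enclosed deterministically, to any fixed relative accuracy, in quasi-polynomial time. These are complexity results. The exponents in our proof grow very quickly as $\epsilon\to0$, and we make no claim about practical performance. The running time is measured in the number of states, so the results do not give efficient algorithms for exponentially large chains described implicitly.

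\paragraph{Further work}
\begin{itemize}
\item We do not know whether $\rho$ has a polynomial-time approximation scheme. Our factor $2$ arises because the price $\theta_t$ can grow only about as fast as $1/(1-s_t)$ if the success probability is to remain inverse polynomial.
\item The proof does not give a rate for the sum-of-squares hierarchies of \cite{FF}. It would be interesting to express Lemma \ref{lem:smooth} and the splitting argument by certificates of low degree.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:flat}}\label{app:flat}

We first prove a scalar inequality. It lets us use the spectral gap for densities that are bounded above, even when they are not bounded below.

\begin{lemma}\label{lem:scalar}
Let $c>0$ and $U(t)=\sqrt{\psi(t,c)}$. For all $a,b\in(0,c]$,
\[
\frac bc\,\psi(a,b)\le(U(a)-U(b))^2\le\psi(a,b).
\]
\end{lemma}
\begin{proof}
Let $\chi(z)=(e^z-1-z)/z^2=\int_0^1(1-y)e^{yz}\,dy$. With $z=\log(b/t)$ we have $\psi(t,b)=tz^2\chi(z)$ and $\partial_t\psi(t,b)=-z$. Consequently
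\[
\sqrt{\psi(a,b)}=\Bigl|\int_a^b\frac{dt}{\sqrt{4t\,\chi(\log(b/t))}}\Bigr|,\qquad
|U(a)-U(b)|=\Bigl|\int_a^b\frac{dt}{\sqrt{4t\,\chi(\log(c/t))}}\Bigr| .
\]
The integral formula for $\chi$ shows that $1\le\chi(\log(c/t))/\chi(\log(b/t))\le c/b$, which proves both inequalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
\emph{Powers of an extremizer.} A second-order expansion gives $\liminf_{\nu\to\pi}I(\nu)/D(\nu)=2\lambda>\rho$. Since $I$ is lower semicontinuous and is infinite on the boundary of $\cP$, the infimum $\rho$ is attained at some $\sigma\in\cP_+\setminus\{\pi\}$. The function $I-\rho D$ has its minimum, zero, at $\sigma$. So $\ell_\sigma=\rho g_\sigma$, that is,
\[
g_\sigma-Kg_\sigma=\rho g_\sigma+\frac{\sigma K}\sigma-1 .
\]
Let $h=\sigma/\pi$. For $u\ge1$ put $Z(u)=\log\E_\pi h^u$ and $\sigma_u=e^{-Z(u)}h^u\pi$. H\"older's inequality and stationarity give
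\[
\sigma_u(\sigma K/\sigma)=e^{-Z(u)}\,\E_\pi[h\,Kh^{u-1}]\le1 .
\]
Therefore
\[
I(\sigma_u)=u\,\sigma_u(g_\sigma-Kg_\sigma)\le\rho\,uZ'(u),\qquad D(\sigma_u)=uZ'(u)-Z(u).
\]

The function $\eta uZ'(u)-Z(u)$ is positive at $u=1$. It is negative for large $u$, because $Z'(u)$ and $Z(u)/u$ both tend to $\log\max h>0$. Let $u$ be its largest zero, and put $\nu=\sigma_u$, $f=\nu/\pi$ and $k=D(\nu)$. Then
\[
k=(1-\eta)uZ'(u),\qquad I(\nu)\le\frac{\rho k}{1-\eta},\qquad 0<Z(u)\le k .
\]
For $v>u$ we have $(\log Z)'(v)<1/(\eta v)$. Integrating this gives
\begin{equation}\label{eq:moments}
\log\E_\pi f^j\le Z(ju)\le j^{1/\eta}k\qquad\forall j\ge1 .
\end{equation}
The case $j=2$ is the moment bound in the lemma.

\emph{The entropy is not small.} Suppose that $k<c_0$, where $c_0$ is sufficiently small in terms of $\eta$. Put $c=e^\eta$ and $\tilde f=\min\{f,c\}$, and let $U$ be as in Lemma \ref{lem:scalar}. Choose $b\in(0,c]$ with $U(b)=\E_\pi U(\tilde f)$. By Jensen's inequality and \eqref{eq:pyth},
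\[
\psi(b,c)\le\E_\pi\psi(\tilde f,c)\le\E_\pi\psi(f,c)=k+\psi(1,c).
\]
Thus $b\ge1/c$, provided that $c_0\le\psi(1/c,c)-\psi(1,c)$.

Truncating both arguments at $c$ does not increase $\psi$. Lemma \ref{lem:scalar} and the Poincar\'e inequality now give
\begin{equation}\label{eq:spectral}
I(\nu)\ge\sum_{x,y}\pi(x)K(x,y)\bigl(U(\tilde f(x))-U(\tilde f(y))\bigr)^2
\ge2\lambda\Var_\pi U(\tilde f)\ge2\lambda c^{-2}\,\E_\pi\psi(\tilde f,b).
\end{equation}

Take $j=k^{-\eta}$ in \eqref{eq:moments}, so that $\E_\pi f^j\le e$. For small $c_0$ we have $j\ge2$, and by \eqref{eq:psi},
\[
\E_\pi\bigl[\psi(f,b)\mathbf 1_{f>c}\bigr]\le c\,\E_\pi\bigl[f^2\mathbf 1_{f>c}\bigr]\le e\,c^{3-j}
=\exp\bigl(1+3\eta-\eta k^{-\eta}\bigr)\le\eta k .
\]
Since $\E_\pi\psi(f,b)\ge k$, it follows that $\E_\pi\psi(\tilde f,b)\ge(1-\eta)k$. Combining this with \eqref{eq:spectral} and the upper bound on $I(\nu)$ gives
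\[
2\lambda\le\frac{e^{2\eta}}{(1-\eta)^2}\,\rho\le e^{6\eta}\rho ,
\]
contrary to the hypothesis.
\end{proof}

\section{Proof of Proposition \ref{prop:bits}}\label{app:bits}

Put $\Omega(\gamma)=\osc g_\gamma$, so that $\min\gamma\ge\pi_*e^{-\Omega(\gamma)}$. We implement both maps in time polynomial in $L$ and the length of their inputs. The bit length of each output will be polynomial in $L$ and in the values of $\Omega$ at the inputs. We will also have
\begin{equation}\label{eq:growth}
\Omega(\sS(\gamma,\omega))\le\Omega(\gamma)+2\Omega(\omega)+1,\qquad
\Omega(\sM(\gamma))\le\Omega(\gamma)+L_1,
\end{equation}
where $L_1=\poly(L)$.

\paragraph{The map $\sS$}
Compute $\gamma'=\gamma G_\omega$ exactly, by solving a rational linear system. Since $G_\omega$ is nonnegative and fixes $\omega$, the values of $\gamma'/\omega$ lie between the extreme values of $\gamma/\omega$. Hence $\Omega(\gamma')\le\Omega(\gamma)+2\Omega(\omega)$. Round $\gamma'$ to a dyadic probability vector, with relative error at most $\xi\beta\min\gamma'/100$ in each coordinate. The formulas for $g$ and $\ell$ show that the result satisfies \eqref{eq:S}.

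\paragraph{The map $\sM$}
For $w\in\mathbb R^{\cX}$, let $\omega$ be the law proportional to $e^w\pi$. Then
\[
-\ell_\omega(y)=(Kw)(y)-w(y)-1+\sum_xR_\pi(y,x)\,e^{w(x)-w(y)} .
\]
So $F(w)=\max_y\{g_\gamma(y)-\ell_\omega(y)/\beta\}$ is convex, and is unchanged when a constant is added to $w$. Let $\sigma$ be a minimizer in \eqref{eq:test}. Averaging under $\sigma$ and using $\sigma(\ell_\omega)\le I(\sigma)$ gives $F\ge-\Lambda(\gamma)$. By \eqref{eq:kkt}, equality holds at $w=g_\sigma$.

We bound the oscillation of this minimizer. Since $\Lambda(\gamma)\ge-\max g_\gamma$, we have $-\ell_\sigma\le5\Omega(\gamma)$. Hence $w=g_\sigma$ satisfies
\[
R_\pi(y,x)\,e^{w(x)-w(y)}\le1+\osc w+5\Omega(\gamma)\qquad\forall x,y .
\]
The kernel $R_\pi$ is irreducible, and its nonzero entries are at least $2^{-\poly(L)}$. Summing along a path gives
\[
\osc w\le\poly(L)+n\log\bigl(1+\osc w+5\Omega(\gamma)\bigr).
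\]
Using $n\log(1+z)\le z/6+n\log(6n)$, we obtain $\osc w\le\Omega(\gamma)+\poly(L)$.

It therefore suffices to minimize $F$ over a box $[0,Q]^{\cX}$, with $Q=\Omega(\gamma)+\poly(L)$. On a unit neighbourhood of this box, $F$ is bounded by $e^{O(Q)}$ and is Lipschitz with constant $e^{O(Q)}$. It can be evaluated there to $j$ bits in time polynomial in $j$, $Q$ and the input length. For such a convex function, the ellipsoid method \cite[Chapter 4]{GLS} finds a point whose value is within $\xi/6$ of the minimum, in time polynomial in $Q$, $\log(1/\xi)$ and the input length. This gives the required estimate of $\Lambda(\gamma)$. Rounding the corresponding law to $\poly(L,Q)$ bits gives $\sM(\gamma)$, which satisfies \eqref{eq:M} and \eqref{eq:growth}.

\paragraph{Programs}
Enlarge $L_1$ so that $L_1\ge1$ and every seed has $\Omega\le L_1$. By \eqref{eq:growth} and induction on the expression, a program $p$ of size $m$ satisfies
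\[
\Omega(p(\gamma))+L_1\le4^m\bigl(\Omega(\gamma)+L_1\bigr),
\]
and the same bound holds for all intermediate vectors. Since $\Omega(\pi)=0$, every vector that occurs in evaluating $p(\pi)$ has bit length $\poly(4^mL)$. There are $O(m)$ operations, which proves the proposition. \qed

\end{document}
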